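# A Kesten Exponent Governs the Minimax Rate of Regression with Design-Dependent Moving Average Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Under mixing conditions, local polynomial estimators have the same limit law as for independent data. We show that their rate can be far from the best possible, even when the data are one-dependent and the errors are uncorrelated. The model is $Y_i=m(X_i)+e_i+a(X_i)e_{i-1}$, where $m$ has Hölder smoothness $s$. The design is i.i.d. with a smooth positive density, and the innovations are i.i.d. with all moments and finite Fisher information. The coefficient $a$ is as smooth as $m$ between known breakpoints, and $|a|$ is bounded away from zero and takes values on both sides of one. Let $\kappa$ be the modulus of the nonzero root $\theta$ of $E|a(X)|^\theta=1$.

If $a$ has a jump and $0<\kappa<2$, the pointwise minimax rate for $m^{(\nu)}$ is $n^{-(s-\nu)/(1+\kappa s)}$. If $a$ has a jump and $E\log|a(X)|=0$, the rate, averaged over points, is $(\log^2 n/n)^{s-\nu}$, which is the noiseless rate up to logarithms. For $\kappa>2$ the classical rate is optimal. When $a$ is smooth throughout, a term of order $n^{-1/2}$ is added, and when that term dominates we obtain joint asymptotic normality at rate $\sqrt n$. The estimators do not require knowledge of $a$.

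*AMS Subject Classification.* Primary 62G08. Secondary 62C20, 62M10, 60G50.

*Key words and phrases.* Kesten exponent, local polynomial fitting, minimax lower bound, mixing processes.

## 1 Introduction

With independent observations and regular errors, the $\nu$th derivative of a regression function of smoothness $s$ can be estimated at rate $n^{-(s-\nu)/(2s+1)}$ and no faster (Stone, 1980). Local linear fitting is even close to the best constant (Fan, 1993). Masry and Fan (1993) carried the distribution theory of local polynomial fitting over to stationary mixing sequences $(X_i,Y_i)$. Their asymptotic covariance involves only the design density and $\operatorname{var}(Y|X=x)$. The conditional covariances between different responses may depend on the design, but they vanish from the limit. We ask how much accuracy is lost by ignoring them.

Earlier work on this question mostly treats errors that are independent of the design. Xiao, Linton, Carroll and Mammen (2003) and Linton and Mammen (2008) reduce the asymptotic variance by a constant factor through linear filtering. Efromovich (1999) and Yang (2001) find minimax risks for random designs, and under their covariance conditions the rate is no better than for independent data. Faster rates are known for a fixed design when the error spectrum vanishes at the origin (Feng and Beran, 2013). A spectral zero also underlies the noise-shaping results of Güntürk, Powell, Saab and Yılmaz (2010) for random linear measurements.

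We consider the simplest model in which the serial covariance depends on the design:
$$Y_i=m(X_i)+\varepsilon_i,\qquad \varepsilon_i=e_i+a(X_i)e_{i-1},\qquad i=1,\dots,n. \tag{1.1}$$
Here $\{X_i\}$ and $\{e_i\}$ are independent i.i.d. sequences. Thus $m(x)=E(Y|X=x)$, and all mixing coefficients vanish beyond lag one.

Under Conditions 1 and 2 below, the classical rate is optimal if $\min\{Ea^2(X),Ea^{-2}(X)\}<1$. It can be improved by a power of $n$ if this minimum exceeds one. The latter inequality survives small perturbations of $a$, and it can hold when the error spectrum is flat. We find the exact rate and attain it without knowing $a$. Example 1 satisfies the process conditions of Masry and Fan and realizes every exponent between the classical one and the noiseless one.

The mechanism is as follows. The relation $\varepsilon_j=e_j+a(X_j)e_{j-1}$ can be solved stably forward in time where $|a|<1$, and backward in time where $|a|>1$. At the bottom of a valley of depth $H$ of the random walk $\sum\log|a(X_j)|$, both recursions recover the same innovation to within $e^{-H}$. Their difference is an almost noiseless measurement of $m$. There are about $ne^{-\kappa H}$ such valleys, or $n/H^2$ when the walk has no drift.

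The probabilistic ingredients are classical. The exponent is that of Kesten (1973). Valleys are basic to random walks in random environments (Kesten, Kozlov and Spitzer, 1975; Sinai, 1982), and ours are a variant of the extrema of Neveu and Pitman (1989). For the related count of small eigenvalues see Dyson (1953) and Bovier and Faggionato (2008). Ling, Tong and Li (2007) use the drift of such a walk to decide invertibility of threshold moving averages. Correcting an estimate repeatedly with fresh data is a device used by Gross (2011), among others.

Rates of the form $n^{-s/(1+\kappa s)}$ also occur for independent errors with an irregular density (Jirak, Meister and Reiß, 2014), whereas our innovations may be Gaussian. We know of no earlier work connecting the Kesten exponent to a minimax rate in regression.

Section 2 gives the lower bounds. Section 3 constructs the estimators and proves joint asymptotic normality.

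## 2 Lower Bounds

### 2.1 Preliminaries

Fix $s>0$ and $B\ge2$. Let $p$ be the largest integer strictly below $s$, and let $0\le\nu\le p$. Let $\mathcal H$ be the class of functions $u$ on $[0,1]$ whose derivatives of orders $0,\dots,p$ are bounded by $B$ and which satisfy $|u^{(p)}(x)-u^{(p)}(y)|\le B|x-y|^{s-p}$. The letters $c,C$ denote positive constants, and $|\cdot|$ is the Euclidean norm. Cells of a partition of $[0,1]$ are closed on the left.

Call a random variable $\xi$ *admissible* if $|\xi|\le 2B$ and each of the events $\{\pm\xi\ge 1/(2B)\}$ has probability at least $1/(2B)$. Put
$$\varphi_t(y)=\int_0^y e^{tu}\,du,\qquad G(t)=E\varphi_t(\xi),\qquad\text{so that}\quad tG(t)=Ee^{t\xi}-1. \tag{2.1}$$
On each bounded interval, $G'(t)=E\int_0^\xi ue^{tu}du\ge c$ uniformly over admissible laws. Also $Ee^{t\xi}\ge e^{|t|/(2B)}/(2B)$. Hence $G$ has a unique zero $\theta$, bounded in terms of $B$, which we call the *exponent* of $\xi$. It satisfies $Ee^{\theta\xi}=1$ and has the sign of $-E\xi$. In particular $\theta=0$ exactly when $E\xi=0$.

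Let $e=(e_0,\dots,e_n)^T$, and let $A$ be the $n\times(n+1)$ matrix with $(Ay)_j=y_j+a(X_j)y_{j-1}$. It has rank $n$. If a vector $D$, depending on the design, solves
$$AD=(m(X_1),\dots,m(X_n))^T, \tag{2.2}$$
then the vector of responses is $A(e+D)$. For a lower bound we may therefore assume that the design and $e+D$ are observed.

Let $\mathcal I$ be the Fisher information for location of $e_0$. We use two standard facts.

1. The squared Hellinger distance between the laws of $e_0$ and $e_0+t$ is at most $\min(2,\mathcal It^2/4)$, and this distance is subadditive over products. If it is at most $1/2$ for two models, then under one of them any estimator has root mean square error at least $c$ times the difference of the targets (Tsybakov, 2009, Chapter 2).

2. Suppose $e+\mathbf D\beta$ is observed, where $\mathbf D$ is a known matrix and $\beta$ has density $\prod_j\cos^2(\pi\beta_j/2)$ on $[-1,1]^J$. The van Trees inequality (Gill and Levit, 1995) gives
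$$E|\hat\beta-\beta|^2\ge\operatorname{tr}\,(\pi^2I+\mathcal I\,\mathbf D^T\mathbf D)^{-1}. \tag{2.3}$$

### 2.2 Results

**Condition 1.**

i) The $X_i$ are i.i.d. on $[0,1]$ with density $f\in\mathcal H$, and $f\ge1/B$.

ii) The $e_i$ are i.i.d. and independent of the design. They have mean 0, variance 1, $Ee_0^4\le B$, finite moments of all orders, and $\mathcal I<\infty$.

iii) $1/B\le|a|\le B$, and each of the events $\{\pm\log|a(X_0)|\ge1/B\}$ has probability at least $1/B$.

**Condition 2.** For a given integer $t_0\ge1$, one of the following holds.

i) *Smooth case:* $a\in\mathcal H$.

ii) *Threshold case:* on each of $2^{t_0}$ equal cells $a$ agrees with a member of $\mathcal H$, and $|[a]|\ge1/B$. Here $[u]=u(\frac12)-u(\frac12-)$.

Let $\theta$ be the exponent of $\log|a(X_0)|$ and put $\kappa=|\theta|$. By convexity, $\kappa<2$ if and only if $Ea^2(X_0)>1$ and $Ea^{-2}(X_0)>1$. Define
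$$h_n=\begin{cases}n^{-1/(1+s\min(\kappa,2))},&\kappa>0,\\ (\log n)^2/n,&\kappa=0,\end{cases}$$
$$\psi_n(x)=\begin{cases}h_n^{s-\nu}&\text{in the threshold case},\\ h_n^{s-\nu}+n^{-1/2}|(1+a)^{(\nu)}(x)|&\text{in the smooth case}.\end{cases}$$
The minimax risk is
$$R_n(x)=\inf_{\hat T}\sup_{m\in\mathcal H}\{E(\hat T-m^{(\nu)}(x))^2\}^{1/2},$$
where the estimator $\hat T$ may use $a$, $f$ and the law of $e_0$.

**Theorem 1.** *Under Conditions 1 and 2 there is $c>0$ such that the following hold for all large $n$.*

a) *If $\kappa\notin\{0,2\}$, then $R_n(x)\ge c\,\psi_n(x)$ for every $x\in[0,1]$.*

b) *If $\kappa=0$, then $\int_0^1R_n(x)\,dx\ge c\int_0^1\psi_n(x)\,dx$.*

c) *In the smooth case, $R_n^2(x)\ge\{(1+a)^{(\nu)}(x)\}^2/\{(n+1)\mathcal I+4\pi^2\}$ for every $x$.*

### 2.3 Proofs

**Part c).** For $|\beta|\le1$ the function $m=\beta(1+a)/2$ belongs to $\mathcal H$, and $D=\beta(1,\dots,1)^T/2$ solves (2.2). Apply (2.3) with $J=1$. It now suffices to prove a) and b) with $h_n^{s-\nu}$ in place of $\psi_n$.

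**Part a).** Compare $m=0$ with $m=h^s\omega((\cdot-x)/h)$. Here $\omega$ is smooth and supported in $[-1,1]$, with $|\omega|\le1$ and $\omega^{(\nu)}(0)\neq0$. We scale it so that this function is in $\mathcal H$ for all $h\le1$.

If $\theta>0$, solve (2.2) forward from $D_0=0$. If $\theta<0$, solve it backward from $D_n=0$. In both cases each $|D_i|$ is stochastically bounded by
$$Bh^s\sum_{k\ge0}e^{S_k}I_{k+1},\qquad I_k=1\{|X_k'-x|\le h\}.$$
The $X'_k$ are independent copies of $X_0$, and $S_k=\operatorname{sign}(\theta)\sum_{j=1}^k\log|a(X_j')|$. This walk has negative drift and $Ee^{\kappa S_1}=1$.

Put $q_k=\min(1,h^se^{S_k})$. For $k\le l$, replacing $X'_{k+1}$ by an independent copy leaves $q_k$ unchanged and changes $q_l$ by a factor at most $B^2$. Hence $Eq_kq_lI_{k+1}I_{l+1}\le Ch\,Eq_kq_l$, and
$$E\min(1,D_i^2)\le B^2E\Big(\sum_kq_kI_{k+1}\Big)^2\le Ch\,E\Big(\sum_kq_k\Big)^2. \tag{2.4}$$

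Let $N_y$ count the visits of the walk to $[y,y+1)$. The maximal inequality gives $P(\sup_k S_k\ge y)\le e^{-\kappa y}$. Since $P(S_k>-1)$ decays geometrically, the number of $k$ with $S_k>-1$ is square integrable. The strong Markov property at the first visit therefore gives $EN_y^2\le C\min(1,e^{-\kappa y})$. By Minkowski's inequality, for $\kappa\notin\{0,2\}$,
$$\Big\{E\Big(\sum_kq_k\Big)^2\Big\}^{1/2}\le C\sum_{y\in\mathbb Z}\min(1,h^se^{y})\min(1,e^{-\kappa y/2})\le Ch^{s\min(\kappa,2)/2}. \tag{2.5}$$

Conditioning on the design, we see that the squared Hellinger distance between the two models is at most $Cnh^{1+s\min(\kappa,2)}$. Taking $h$ to be a small multiple of $h_n$ proves a).

**Part b).** We first count the small eigenvalues of $AA^T$. Let $V_j=\sum_{l=1}^j\log|a(X_l)|$, $H=(s/4)\log n$ and $L=\lceil H^2\rceil$. Put $T_0=0$ and
$$T_{k+1}=\min\{j>T_k:\ |V_j-V_{T_k}|>H\ \text{ or }\ j=T_k+L\}.$$
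The walk is centered, so $ET_1\ge cH^2$ by Kolmogorov's inequality. By Wald's identity, the number $N$ of these times in $[0,n]$ satisfies $EN\le Cn/\log^2n$.

If a vector $y$ vanishes at these $N$ times, then for $T_k<j<T_{k+1}$,
$$|y_j|\le\sum_{T_k<l\le j}e^{V_j-V_l}|(Ay)_l|\le e^{2H}\sum_{T_k<l\le j}|(Ay)_l|.$$
Thus $|y|^2\le\lambda|Ay|^2$ on a subspace of codimension $N$, where $\lambda=L^2e^{4H}=O(n^s\log^4n)$. It follows that $(AA^T)^{-1}$ is the sum of two nonnegative definite matrices, one of rank at most $N$ and one of norm at most $\lambda$.

Let $J=\lceil C_0n/\log^2n\rceil$, with $C_0$ so large that $EN\le J/2$. Consider
$$m_\beta(x)=J^{-s}\sum_{j=1}^J\beta_j\,\omega(Jx-j+1),\qquad\beta\in[-1,1]^J.$$
Now $\omega\not\equiv0$ is smooth, supported in $(0,1)$, and small enough that $|\omega|\le1$ and $m_\beta\in\mathcal H$. Put $\Phi_{ij}=\omega(JX_i-j+1)$. Then (2.2) is solved by $\mathbf D\beta$ with $\mathbf D=J^{-s}A^T(AA^T)^{-1}\Phi$.

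The matrix $\mathbf D^T\mathbf D=J^{-2s}\Phi^T(AA^T)^{-1}\Phi$ is the sum of a matrix of rank at most $N$ and a nonnegative definite matrix of trace at most $J^{-2s}n\lambda=o(J)$. So at most $N+o(J)$ of its eigenvalues exceed one. Apply (2.3) given the design and take expectations. The Bayes risks $b_j\le1$ for the coordinates $\beta_j$ then satisfy $\sum b_j^{1/2}\ge\sum b_j\ge cJ$. On the $j$th cell,
$$R_n(x)\ge J^{\nu-s}|\omega^{(\nu)}(Jx-j+1)|\,b_j^{1/2}.$$
Integration over $x$ completes the proof. □

## 3 Attainment of the Bounds and Joint Asymptotic Normality

### 3.1 Main results

**Theorem 2.** *There are estimators $\hat m_\nu(x)$, $0\le\nu\le p$, constructed from the data and $(s,B,t_0)$ alone, with the following property. Under Conditions 1 and 2 with $\kappa<2$, there is $C$ such that for all large $n$ and every $x\in[0,1]$,*
$$\sup_{m\in\mathcal H}E\{\hat m_\nu(x)-m^{(\nu)}(x)\}^2\le C\psi_n^2(x).$$

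In the smooth case, adding a multiple of $1+a$ to $m$ has the same effect as shifting all the innovations. When $s$ is large enough, this one direction accounts for the whole error to first order.

**Theorem 3.** *Assume Condition 1 and the smooth case. Let $\bar\nu\in\{0,\dots,p\}$ satisfy $s-\bar\nu>(1+\kappa s)/2$. There are estimators $\check m_\nu(x)$, constructed from the data and $(s,B,t_0)$ alone, such that for $\nu\le\bar\nu$,*
$$\check m_\nu(x)-m^{(\nu)}(x)=(1+a)^{(\nu)}(x)\,\frac1n\sum_{i=1}^ne_i+o(n^{-1/2}) \tag{3.1}$$
*in $L^2$, uniformly in $x$ and $m\in\mathcal H$. Consequently,*
$$\sqrt n\,\big(\check m_\nu(x)-m^{(\nu)}(x)\big)_{\nu=0}^{\bar\nu}\xrightarrow{\mathcal L}N(0,\boldsymbol a\boldsymbol a^T),\qquad\boldsymbol a=\big((1+a)^{(\nu)}(x)\big)_{\nu=0}^{\bar\nu}.$$
*For Gaussian innovations and $\nu\le\bar\nu$, we have $\sqrt nR_n(x)\to|(1+a)^{(\nu)}(x)|$.*

**Remark 1.** The even-numbered observations are i.i.d., so the classical rate is always attainable. Theorem 1 a) is therefore sharp for $\kappa>2$ as well. We leave two points open. At $\kappa=2$, the bound (2.5) acquires a factor $\log(1/h)$, so the classical exponent is optimal but the logarithmic factor is not determined. At $\kappa=0$, the upper bound holds at each point, while the matching lower bound is proved only on average over $x$.

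**Remark 2.** With probability bounded away from zero, no design point lies within $1/n$ of $x$. Hence the rate $n^{-(s-\nu)}$ cannot be beaten even without noise. In the threshold case with $\kappa=0$, the noise costs only logarithms.

**Example 1.** a) Take a uniform design and logistic innovations of unit variance. Let $a$ take the values $\alpha,\frac12,-\alpha,-\frac12$ on the four quarters of $[0,1]$, where $1<\alpha\le2$. Since $Ea(X_0)=0$, the errors are uncorrelated.

This process meets the requirements of Conditions 1–3 of Masry and Fan (1993). Only their bound on the density of $(X_0,X_\ell)$ given $(Y_0,Y_\ell)$ needs checking. Given the design, the pair $(\varepsilon_0,\varepsilon_\ell)$ has a Lipschitz log-density, because its coordinates contain the separate logistic terms $a(X_0)e_{-1}$ and $e_\ell$. As $m$ is bounded, the likelihood of $(Y_0,Y_\ell)$ varies by a bounded factor when $(X_0,X_\ell)$ ranges over a product of two quarters. Bayes' formula gives the required bound.

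Here $\alpha^\kappa+2^{-\kappa}=2$, and $\kappa$ runs through $[0,2)$ as $\alpha$ decreases from $2$ toward $\sqrt7/2$. For $s=2$, their theorem gives the local linear estimator the rate $n^{-2/5}$ for every $\alpha$. The minimax rate is $n^{-2/3}$ at $\alpha=3/2$. At $\alpha=2$ it is $n^{-2}\log^4n$, in the averaged sense of Theorem 1 b).

b) Let $s=2$ and $a(x)=\exp(\cos2\pi x-\mu)$, with a uniform design and $|\mu|$ so small that $\kappa<1/2$. By Theorem 3, both $m(x)$ and $m'(x)$ can be estimated at rate $n^{-1/2}$. The classical rates are $n^{-2/5}$ and $n^{-1/5}$.

### 3.2 Proof of Theorem 2

Split the sample into three consecutive thirds, and put $\delta=(\log n)^{-5}$ and $K=\lfloor\log^4n\rfloor$. Call an event *negligible* if its probability is $O(n^{-q})$ for every $q$, uniformly in $m$. Final estimates are truncated to $[-2B,2B]$ and are set to zero if any step is undefined, so negligible events may be ignored. Throughout, $n$ is large. Except in comparisons with $h_n$, the constants $c,C$ depend only on $(s,B,t_0)$.

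**Step 1: pilot estimates.** We have $E(Y_iY_{i-1}|X_i=x)=m(x)EY_0+a(x)$. Use the first third of the sample and a dyadic partition with about $n^{1/4}$ cells. Let $f_0$ be the histogram, $m_0$ the cell means of $Y_i$, and $a_0$ the cell means of $Y_iY_{i-1}$ minus $m_0\bar Y$.

The cell sums have 2-dependent terms with bounded moments. After division by $n$ times the cell length, they deviate from their expectations by $O(n^{-1/4})$ in every $L^q$. The biases are $O(n^{-\min(s,1)/4})$. Hence, outside a negligible event,
$$\|f_0-f\|_\infty+\|m_0-m\|_\infty+\|a_0-a\|_\infty\le\delta. \tag{3.2}$$
We condition on a first third for which (3.2) holds.

Let $\mu_0$ and $v_0$ be the mean and variance of $a_0$ under $f_0$. Condition 1 iii) gives $v_0\ge c$. Put
$$w=1-\mu_0(a_0-\mu_0)/v_0,\qquad\langle u\rangle=\int uwf_0.$$
Then $|w|\le C$, $\langle1\rangle=1$ and $\langle a_0\rangle=0$. Define
$$\gamma=\frac{\langle m_0-m\rangle}{\langle1+a\rangle}=O(\delta),\qquad m^*=m+\gamma(1+a),\qquad e_j^*=e_j-\gamma.$$
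Then $\langle m^*\rangle=\langle m_0\rangle$ and $Y_j=m^*(X_j)+e_j^*+a(X_j)e^*_{j-1}$. Steps 2–4 estimate $(m^*,a)$, and Step 5 estimates $\gamma$.

**Step 2: troughs.** Let $\theta_0$ and $\theta_1$ be the exponents of $\log|a_0(X)|$ when $X$ has density $f_0$ and $f$, respectively. Both equal $\theta+O(\delta)$, because $G'\ge c$. Put
$$\Psi_t(H)=\varphi_t(H)\varphi_{-t}(H)=4t^{-2}\sinh^2(tH/2),\qquad\Psi_0(H)=H^2,$$
and define $H$ by $e^{H/s}\Psi_{\theta_0}(H)=n$. Then $H\asymp\log n$. Changing $t$ by $O(\delta)$ multiplies $\Psi_t(H)$ by $e^{O(\delta H)}\to1$. Therefore
$$n/\Psi_{\theta_1}(H)\asymp e^{H/s}\asymp1/h_n. \tag{3.3}$$

On the middle third, define $V$ by $V_j-V_{j-1}=\log|a_0(X_j)|$. Call a path $(S_k)$ with $S_0=0$ *successful* if its exit time $\tau=\min\{k\ge1:S_k\notin(0,H)\}$ satisfies
$$S_\tau\ge H,\qquad\tau\le K,\qquad\sum_{k=0}^\tau e^{-S_k}\le M.$$
Here $M$ is the constant of the Lemma at the end of this section.

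Consider multiples $i$ of 3 lying more than $K+3$ from the ends of the middle third. Such an $i$ is a *trough* if both paths
$$(V_{i-1-k}-V_{i-1})_{k\ge0}\quad\text{and}\quad(V_{i+1+k}-V_{i+1})_{k\ge0}$$
are successful. Let $l<i-1$ and $r>i+1$ be the indices at which they exit. The *window* of $i$ consists of observations $l+1,\dots,r$, and its *central points* are $X_i,X_{i+1}$. That $i$ is a trough is determined by the noncentral design points of its window. We need three properties.

*(i) Windows are disjoint.* Let $i<i'$ be troughs and suppose that $l'<r$. Then $[i+1,r]$ and $[l',i'-1]$ meet in an interval $[j,j']$ with $j<j'$. On the first interval, $V$ has its strict minimum at the left end and its strict maximum at the right end. On the second interval the ends are reversed.

So $V_j<V_{j'}$ if $j$ or $j'$ is an end of the first interval, and $V_j>V_{j'}$ if one of them is an end of the second. Hence one interval lies in the interior of the other. This is impossible, since $V$ changes by at least $H$ across each interval and oscillates by less than $H$ on each interior.

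*(ii) Given the set of troughs and all noncentral design points, the central points are i.i.d. with density $f$.* Alter the central points arbitrarily. By (i), every trough remains a trough. By (i) applied to the new configuration, the window of any additional trough contains no altered point, so it was a trough already. Thus the event that the set of troughs equals a given set does not involve the central points of that set. This proves (ii).

*(iii) Outside a negligible event there are at least $ce^{H/s}$ troughs.* The two paths are independent and have exponents $\mp\theta_1$. By the Lemma, each candidate is a trough with probability at least $c/\Psi_{\theta_1}(H)$; the restriction $\tau\le K$ costs only $2e^{-c\log^2n}$. The indicators are $(2K+2)$-dependent. Split them into $O(K)$ families of independent indicators, and apply the binomial Chernoff bound and (3.3) to each.

Retain every second trough, so that retained troughs use disjoint sets of innovations $e_l,\dots,e_r$. Let $\mathcal G$ be generated by the first third, the set of troughs, and the noncentral design points of the middle third. Given $\mathcal G$, the collections $(X_i,X_{i+1},e_l,\dots,e_r)$ of the retained troughs are independent and have their original laws. Write $\|\cdot\|_*$ for the $L^2$ norm given $\mathcal G$.

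**Step 3: almost noiseless contrasts.** Let $(\tilde m,\tilde a)$ be a trial pair with $|\tilde a-a_0|\le\delta$. For a trough $i$, define weights by $u_{i+1}=1$ and $u_{j-1}=-\tilde a(X_j)u_j$ for $l<j\le r$. Put
$$Z_i=\sum_{j=l+1}^ru_j\{Y_j-\tilde m(X_j)\}.$$
Let $\bar u_j=e^{V_{i-1}-V_j}$ for $l\le j<i$, and $\bar u_j=e^{V_{i+1}-V_j}$ for $i+1<j\le r$. These numbers are $\mathcal G$-measurable. Since $K\delta\to0$,
$$|u_j|\le C\bar u_j,\qquad\sum_j\bar u_j\le2M,\qquad\max(\bar u_l,\bar u_r)\le e^{-H}. \tag{3.4}$$

Write $g=m^*-\tilde m$, $b=a-\tilde a$ and $d_j=g(X_j)+b(X_j)e^*_{j-1}$. Then $Y_j-\tilde m(X_j)=d_j+e_j^*+\tilde a(X_j)e^*_{j-1}$. The last two terms telescope in $Z_i$, so
$$\begin{aligned}Z_i&=\sum_{j=l+1}^r u_jd_j+u_re_r^*-u_le_l^*\\&=d_{i+1}-\tilde a(X_{i+1})d_i+U^++\tilde a(X_{i+1})\tilde a(X_i)U^-.\end{aligned} \tag{3.5}$$
Here $U^+$ collects the terms with index above $i+1$, and $U^-$ collects those with index below $i$, divided by $u_{i-1}$. Neither involves $(X_i,X_{i+1},e_i)$.

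We also need a proxy for $e_i$. With weights $u^0_j$ built from $a_0$, put
$$z_i=\sum_{j=l+1}^i(u_j^0/u_i^0)\{Y_j-m_0(X_j)\}.$$
The same telescoping shows that, given the whole design, $z_i-e_i$ has $L^4$ norm at most $C(\delta+e^{-H})\le C\delta$.

Let $E_x$ denote expectation given $\mathcal G$ and $X_{i+1}=x$, with the trial pair held fixed. With $\|\cdot\|_2$ the norm of $L^2[0,1]$, set
$$W_i(x)=|g(x)|+|b(x)|+\|g\|_2+\|b\|_2+\sum_{\substack{l<j\le r\\ j\ne i,i+1}}\bar u_j(|g|+|b|)(X_j)+e^{-H}.$$
We claim that, if $\langle g\rangle=0$, then
$$E_x(1+z_i^2)Z_i^2\le CW_i^2(x), \tag{3.6}$$
$$E_xz_iZ_i=b(x)+O(\delta W_i(x)), \tag{3.7}$$
$$E_xw(X_i)Z_i=g(x)+E_xU^++O(\delta W_i(x)). \tag{3.8}$$

Given also $X_i$, the $L^4$ norm of $Z_i$ is at most $C\{W_i(x)+|g(X_i)|+|b(X_i)|\}$, by (3.4) and (3.5). The Cauchy–Schwarz inequality and integration over $X_i$ give (3.6).

The innovation $e_i$ enters (3.5) only through $d_{i+1}$. Hence $E_xe_iZ_i=b(x)$, and the bound on $z_i-e_i$ gives (3.7).

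The left side of (3.8) equals
$$\{g(x)-\gamma b(x)+E_xU^+\}\int wf-\tilde a(x)\int(g-\gamma b)wf+\tilde a(x)E_xU^-\int\tilde awf.$$
Now $\int wf=1+O(\delta)$, $\int gwf=O(\delta\|g\|_2)$, $\int\tilde awf=O(\delta)$ and $|E_xU^\pm|\le CW_i(x)$. This proves (3.8). Note that $E_xU^+$ does not depend on $x$.

**Step 4: repeated polynomial fitting.** Let $J_t=2^{t_0+t}$. Let $\Pi_t$ be the orthogonal projection of $L^2[0,1]$ onto the piecewise polynomials of degree at most $p$ on $J_t$ equal cells. Its kernel $\Pi_t(x,y)$ vanishes unless $x$ and $y$ share a cell, and
$$|\partial_x^\nu\Pi_t(x,y)|\le CJ_t^{1+\nu},\qquad|(\Pi_tu-u)^{(\nu)}|\le CJ_t^{\nu-s}\quad\text{for }u\in\{m^*,a\}. \tag{3.9}$$

Divide the retained troughs into successive groups $\mathcal N_t$ of sizes $\Lambda J_t$, $t=1,\dots,T$. The integer $\Lambda$ is fixed below, and $T$ is as large as the number of troughs allows subject to $J_T\le e^{H/s}$. By (iii) and (3.3), $J_T\asymp e^{H/s}\asymp1/h_n$.

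At stage $t$, compute the $Z_i$ from the trial pair $(m_{t-1},a_{t-1})$ and set
$$\bar m_t=\Pi_tm_{t-1}+\frac1{\Lambda J_t}\sum_{i\in\mathcal N_t}\frac{\Pi_t(\cdot,X_{i+1})}{f_0(X_{i+1})}\,w(X_i)Z_i,$$
$$\bar a_t=\Pi_ta_{t-1}+\frac1{\Lambda J_t}\sum_{i\in\mathcal N_t}\frac{\Pi_t(\cdot,X_{i+1})}{f_0(X_{i+1})}\,z_iZ_i.$$
Put $m_t=\bar m_t+\langle m_0-\bar m_t\rangle$, and let $a_t$ be $\bar a_t$ truncated to $[a_0-\delta,a_0+\delta]$. Every trial pair then satisfies the requirements of Step 3. Define
$$\Delta_t=\sup_x\big\{\|m_t(x)-m^*(x)\|_*+\|a_t(x)-a(x)\|_*\big\}.$$
By (3.4) and Minkowski's inequality, $\|W_i(x)\|_*\le C(\Delta_{t-1}+e^{-H})$ at stage $t$, for every $x$.

Given $\mathcal G$ and the earlier stages, the summands at stage $t$ are independent. Their means are given by (3.7), (3.8) and $f/f_0=1+O(\delta)$. Their variances are bounded by (3.6) and $\int\Pi_t^2(x,y)dy\le CJ_t$. Hence
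$$\bar m_t=\Pi_tm^*+\zeta_t+\eta_t,\qquad\bar a_t=\Pi_ta+\tilde\eta_t,$$
where $\zeta_t$ does not depend on $x$ and
$$\sup_x\{\|\eta_t(x)\|_*+\|\tilde\eta_t(x)\|_*\}\le C(\delta+\Lambda^{-1/2})(\Delta_{t-1}+e^{-H}). \tag{3.10}$$

The recentering removes $\zeta_t$. Indeed, $m_t-m^*=F-\langle F\rangle$ with $F=\Pi_tm^*-m^*+\eta_t$. By (3.2), truncation does not increase the error of $\bar a_t$. Thus
$$\Delta_t\le C_1(\delta+\Lambda^{-1/2})(\Delta_{t-1}+e^{-H})+CJ_t^{-s},$$
where $C_1$ does not depend on $\Lambda$. Choose $\Lambda$ with $C_1\Lambda^{-1/2}\le2^{-s-2}$. For large $n$, the coefficient of $\Delta_{t-1}$ is at most $2^{-s-1}$. As $\Delta_0\le C$, induction gives $\Delta_t\le C(J_t^{-s}+e^{-H})$.

The functions $m_T-\Pi_Tm^*$ and $\bar a_T-\Pi_Ta$ are reproduced by the kernel $\Pi_T$. Differentiating that kernel and using (3.9) and (3.10), we obtain for $0\le\nu\le p$,
$$\sup_x\big\{\|(m_T-m^*)^{(\nu)}(x)\|_*+\|(\bar a_T-a)^{(\nu)}(x)\|_*\big\}\le Ch_n^{s-\nu}. \tag{3.11}$$

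**Step 5: the constant $\gamma$.** By (3.2), the threshold case holds exactly when $|[a_0]|>1/(2B)$. In that case put $\hat\gamma=[m_T]/[a_T]$. Since $m$ is continuous, $[m^*]=\gamma[a]$. Also $|[a_T]|\ge c$. Hence $\|\hat\gamma-\gamma\|_*\le C\Delta_T\le Ch_n^s$.

In the smooth case take $v_j=w(X_j)$ and, summing over the last third, put
$$\hat\gamma=-\frac{\sum v_j\{Y_j-m_T(X_j)\}}{\sum v_j\{1+a_T(X_j)\}}. \tag{3.12}$$
With $F_T=m^*-m_T-\gamma(a-a_T)$, this gives
$$\hat\gamma-\gamma=-\frac{\sum v_j\{\varepsilon_j+F_T(X_j)\}}{\sum v_j\{1+a_T(X_j)\}}. \tag{3.13}$$
Given the first two thirds, the terms of the denominator are i.i.d. and bounded, with mean $1+O(\delta)$. By Hoeffding's inequality their sum exceeds $n/4$ outside a negligible event. Given the design, the $\varepsilon_j$ are centered and one-dependent. Off that event, $\hat\gamma-\gamma$ therefore has $L^2$ norm at most $C(n^{-1/2}+h_n^s)$.

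In both cases truncate $\hat\gamma$ to $[-1,1]$, and let $\hat m_\nu$ be the $\nu$th derivative of $m_T-\hat\gamma(1+\bar a_T)$. Before the final truncation,
$$\hat m_\nu-m^{(\nu)}=(m_T-m^*)^{(\nu)}-\hat\gamma(\bar a_T-a)^{(\nu)}-(\hat\gamma-\gamma)(1+a)^{(\nu)}. \tag{3.14}$$
The theorem follows from (3.11) and the bounds on $\hat\gamma-\gamma$. □

### 3.3 Proof of Theorem 3

Carry out Steps 1–4 on the first $n'=\lfloor n/\log n\rfloor$ observations, with $n'$ in place of $n$. For $\nu\le\bar\nu$, the bound (3.11) is then $O(n^{-1/2-c})$. It remains to choose better weights in (3.12).

Let $L=\lfloor(\log\log n)^{1/2}\rfloor$. Divide the remaining observations into blocks of length $L$, each preceded by one unused observation. Each block involves $L+1$ innovations. These sets of innovations are disjoint and omit only $o(n)$ of $e_1,\dots,e_n$.

Within a block, let $A$ and $A_0$ be the $L\times(L+1)$ matrices of Section 2.1 built from $a$ and $a_0$. Let $\mathbf 1$ be the vector of ones, and use the weights
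$$v=(A_0A_0^T)^{-1}A_0\mathbf 1.$$
Deleting the first column of $A_0$ leaves a bidiagonal matrix with unit diagonal. Its inverse has norm at most $C^L$, so after enlarging $C$ we have $|v|\le C^L=(\log n)^{o(1)}$. Let $P$ be the orthogonal projection onto the row space of $A_0$. Then $A_0^Tv=P\mathbf 1$. Since $a$ and $a_T$ are within $\delta$ of $a_0$, we have uniformly over blocks
$$|A^Tv-P\mathbf 1|=o(1),\qquad\sum_{\text{block}}v_j\{1+a_T(X_j)\}=|P\mathbf 1|^2+o(1). \tag{3.15}$$

The kernel of $A_0$ is spanned by a vector $y$ with $|y_j|=e^{V_j}$, where $V$ again has increments $\log|a_0(X_j)|$. Let $Q$ count the indices with $V_j\ge\max V-\log(L+1)$. Then
$$|\mathbf 1-P\mathbf 1|=\Big|\sum_j y_j\Big|\Big/|y|\le Q^{1/2}+1.$$
By part b) of the Lemma,
$$EQ^2\le\sum_{j,k}\Pr\{|V_j-V_k|\le\log(L+1)\}\le CL^{3/2}\log L.$$
Hence $E|\mathbf 1-P\mathbf 1|^2=o(L)$.

By (3.15) and Hoeffding's inequality over blocks, the denominator in (3.13) is $n(1+o(1))$ outside a negligible event. The innovations are independent of the weights, so
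$$E\Big(\sum_j v_j\varepsilon_j-\sum_{i=1}^ne_i\Big)^2=o(n).$$
The sum $\sum v_jF_T(X_j)$ has $L^2$ norm $O(C^Ln^{1/2-c})=o(n^{1/2})$. Thus $\hat\gamma-\gamma=-n^{-1}\sum e_i+o(n^{-1/2})$ in $L^2$, off negligible events.

Substitution in (3.14) gives (3.1). The truncations do not affect this, since they are 1-Lipschitz and their targets lie at a fixed distance inside the truncation intervals. The central limit theorem gives the joint limit law. For Gaussian innovations $\mathcal I=1$, and Theorem 1 c) supplies the matching lower bound. □

**Lemma.** *Let $S_k$ be a random walk from $0$ with admissible steps of exponent $\theta$. For $H\ge1$ put $\tau=\min\{k\ge1:S_k\notin(0,H)\}$. There are $c,C,M$, depending only on $B$, such that*

a) $P\big(S_\tau\ge H,\ \sum_{k=0}^\tau e^{-S_k}\le M\big)\ge c/\varphi_\theta(H)$;

b) *$P(y\le S_k\le y+u)\le C(1+u)k^{-1/2}$ for all $y\in\mathbb R$, $u\ge0$, $k\ge1$, and $P(\tau>k)\le2e^{-ck/H^2}$.*

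*Proof.* The first bound in b) follows from the Berry–Esseen theorem. It shows that from any starting point the walk leaves $(0,H)$ within $CH^2$ steps with probability at least $1/2$. Iteration gives the second bound.

Write $\varphi=\varphi_\theta$ and $\theta_+=\max(\theta,0)$. Since $\varphi(y+\xi)=\varphi(y)+e^{\theta y}\varphi(\xi)$, the process $\varphi(S_k)$ is a martingale. Let $q(y)$ be the probability of exit at the top when the walk starts from $y\in[0,H)$. Optional stopping gives
$$q(y)\varphi(H)+\varphi(-2B)\le\varphi(y)\le q(y)\varphi(H+2B).$$
We have $\varphi(H+2B)\le C\varphi(H)$. Requiring the first step to be at least $1/(2B)$ and using the right inequality gives $q(0)\ge c/\varphi(H)$. The left inequality gives $q(y)\le C(1+y)e^{\theta_+y}/\varphi(H)$.

Choose $t\in[\theta_+-\frac12,\theta_+]$ at distance at least $1/8$ from both $0$ and $\theta$. By the Markov property,
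$$E\Big[1\{S_\tau\ge H\}\sum_{k<\tau}e^{-S_k}\Big]=E\sum_{k<\tau}e^{-S_k}q(S_k)\le\frac C{\varphi(H)}\,E\sum_{k<\tau}e^{tS_k}.$$
By (2.1) and optional stopping,
$$tG(t)\,E\sum_{k<\tau}e^{tS_k}=Ee^{tS_\tau}-1.$$
Here $|tG(t)|\ge c$, and $Ee^{tS_\tau}\le C+Ee^{\theta_+S_\tau}=C+1$. So the conditional expectation of $\sum_{k\le\tau}e^{-S_k}$, given $S_\tau\ge H$, is at most a constant. Markov's inequality proves a) with $M$ equal to twice that constant. □

## REFERENCES

Bovier, A. and Faggionato, A. (2008). Spectral analysis of Sinai's walk for small eigenvalues. *Ann. Probab.*, **36**, 198–254.

Dyson, F. J. (1953). The dynamics of a disordered linear chain. *Phys. Rev.*, **92**, 1331–1338.

Efromovich, S. (1999). How to overcome the curse of long-memory errors. *IEEE Trans. Inform. Theory*, **45**, 1735–1741.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.*, **21**, 196–216.

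Feng, Y. and Beran, J. (2013). Optimal convergence rates in non-parametric regression with fractional time series errors. *J. Time Series Anal.*, **34**, 30–39.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, **57**, 1548–1566.

Güntürk, C. S., Powell, A., Saab, R. and Yılmaz, Ö. (2010). Sobolev duals for random frames and ΣΔ quantization of compressed sensing measurements. arXiv:1002.0182.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.*, **42**, 1970–2002.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.*, **131**, 207–248.

Kesten, H., Kozlov, M. V. and Spitzer, F. (1975). A limit law for random walk in a random environment. *Compositio Math.*, **30**, 145–168.

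Ling, S., Tong, H. and Li, D. (2007). Ergodicity and invertibility of threshold moving-average models. *Bernoulli*, **13**, 161–168.

Linton, O. B. and Mammen, E. (2008). Nonparametric transformation to white noise. *J. Econometrics*, **142**, 241–264.

Masry, E. and Fan, J. (1993). Local polynomial estimation of regression functions for mixing processes. Institute of Statistics Mimeo Series #2311, University of North Carolina. Journal version: *Scand. J. Statist.*, **24** (1997), 165–179.

Neveu, J. and Pitman, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités XXIII*, 239–247. Springer, Berlin.

Sinai, Ya. G. (1982). The limiting behavior of a one-dimensional random walk in a random medium. *Theory Probab. Appl.*, **27**, 256–268.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, **8**, 1348–1360.

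Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Xiao, Z., Linton, O. B., Carroll, R. J. and Mammen, E. (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. *J. Amer. Statist. Assoc.*, **98**, 980–992.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli*, **7**, 633–655.
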